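# Factorial Time Is Optimal under SETH for Total Completion Time in Open Shops with Preemption

Claude

*Autonomous unpublished manuscript*

**Abstract:** The open-shop problem with preemption and total weighted completion time can be solved by one linear program for each of the $n!$ orders in which the jobs may finish. It is proved that this enumeration is essentially optimal. Unless the Strong Exponential Time Hypothesis (SETH) fails, no algorithm runs in time $O((n!)^{1-\varepsilon})$ for any $\varepsilon>0$, even with unit weights, fewer machines than jobs and polynomially bounded processing times. The same bound holds for every symmetric, strictly increasing objective function. For total weighted completion time on a fixed number of machines, an algorithm with $2^{O(n)}W^{O(1)}$ steps is given, where $W$ is the total processing time. Finally, minimizing total completion time is shown to be strongly NP-hard already for two machines.

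**Keywords:** open-shop problem, preemption, solution region, exact algorithm, strong NP-hardness.

## 1 Introduction

We consider an open shop with jobs $\mathcal N=\{J_1,\dots,J_n\}$ and machines $\mathcal M=\{M_1,\dots,M_m\}$. Job $J_i$ needs $p_{ik}$ time units on machine $M_k$, where $p_{ik}$ is a nonnegative integer. At any moment a job uses at most one machine and a machine serves at most one job. The operations of a job may be performed in any order, and they may be interrupted and resumed at arbitrary times. We call $\sum_k p_{ik}$ the *length* of $J_i$ and write $C_i$ for its completion time.

In the notation of Graham et al. [10], minimizing a function $F(C_1,\dots,C_n)$ is the problem $O\mid pmtn\mid F$. The main examples are $F=\sum C_i$ and $F=\sum\omega_iC_i$ with nonnegative integer weights.

Bräsel / Shakhlevich [1] treat this problem and the parallel-machine problem $P\mid pmtn\mid F$ by a common method. They divide the schedules into $n!$ classes according to the order of the completion times, describe each class by a polytope, and minimize $F$ over the union of these polytopes, the *solution region*. For linear $F$ a single class can be handled in polynomial time (see Cho / Sahni [3]). Hence the cost of the method is the number of classes.

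For many scheduling problems this cost can be avoided, because dynamic programming over sets of jobs replaces $n!$ by $c^n$. For example, preemption is useless in $P\mid pmtn\mid\sum\omega_iC_i$ (McNaughton [19]), so filling the machines one by one solves that problem in $3^n$ steps, up to a polynomial factor. We ask whether such a saving is possible for the open shop, and obtain the following results.

- Under SETH, the problem $O\mid pmtn\mid\sum C_i$ has no algorithm with running time $O((n!)^{1-\varepsilon})$, even if $m<n$ and all $p_{ik}\le n^4$. Under the weaker Exponential Time Hypothesis (ETH) it has none with running time $2^{o(n\log n)}$. Both statements hold for every symmetric, strictly increasing $F$ (Theorem 3).
- For fixed $m$, the problem $Om\mid pmtn\mid\sum\omega_iC_i$ can be solved with $2^{O(n)}W^{O(1)}$ arithmetic operations, where $W=\sum_{i,k}p_{ik}$ (Theorem 4).
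- The problem $O2\mid pmtn\mid\sum C_i$ is strongly NP-hard (Theorem 5).

Du / Leung [6] proved the last problem NP-hard in the ordinary sense. Strong NP-hardness was known for three machines (Liu / Bulfin [17]) and for two machines with release dates (Sriskandarajah / Wagneur [21]). To our knowledge, the existence of a pseudopolynomial algorithm for two machines had remained open.

For many scheduling problems, Jansen et al. [13] exclude running time $2^{o(n)}$ under ETH. Bounds excluding $2^{o(n\log n)}$ under ETH are known for several problems on graphs and permutations (Lokshtanov et al. [18], Kim / Gonçalves [15], Socała [20], Cygan et al. [4]). Our bound under SETH also determines the constant in the exponent. From [4] we take the idea of guessing how often each value occurs in order to turn an arbitrary map into a permutation. Encoding hard problems by three-index transportation constraints is an established technique as well (see Even et al. [7], De Loera / Onn [5]). The difficulty here is that about $n\log n$ Boolean variables have to be stored and checked by only $n$ jobs.

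In Section 2 we show that the solution region of an open shop can represent a multi-period transportation problem with movable supplies. In Section 3 we encode formulas by such problems and derive the lower bound. Section 4 treats a fixed number of machines and Section 5 the case $m=2$. Some remarks and open questions follow in Section 6. All logarithms are binary.

## 2 The Solution Region and Transportation Problems

We use the following theorem of Gonzalez / Sahni [9].

> Nonnegative amounts of work, one for each pair of a job and a machine, can be scheduled with preemption in an interval of length $\ell$ if and only if the total amount of every job and of every machine is at most $\ell$.

Let $0=D_0\le D_1\le\dots\le D_n$. Applying the theorem to each interval $[D_{l-1},D_l]$, we see that a schedule with $C_i\le D_i$ for all $i$ exists if and only if there are numbers $y_{ikl}\ge0$, $l\le i$, with

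$$\sum_l y_{ikl}=p_{ik},\qquad \sum_k y_{ikl}\le D_l-D_{l-1},\qquad \sum_i y_{ikl}\le D_l-D_{l-1}.$$

This is the system of [3]. Regarding the $D_i$ as variables and trying every numbering of the jobs, we solve $O\mid pmtn\mid\sum\omega_iC_i$ by $n!$ linear programs of polynomial size.

For the lower bound we first introduce an auxiliary problem (Subsection 2.1) and then realize it by an open shop (Subsection 2.2).

### 2.1 The Selection Problem

An instance of the *selection problem* has a set $R$ of sources, a set $Q$ of sinks and periods $t=1,\dots,T$. The following nonnegative integers are given:

i) the capacity $a(r,c)$ of the route from source $r$ to sink $c$, shared by all periods;

ii) the capacity $b(c,t)$ of sink $c$ in period $t$;

iii) the fixed supply $f(r,t)$ of source $r$ in period $t$.

There are also movable supplies. Let $q,h$ be positive integers with $qh\le T$. For $1\le j\le h$ and $1\le e\le q$ we denote period $(j-1)q+e$ by $[j,e]$. A nonempty set $\Gamma$ of *groups* is given. Each group $\gamma$ has a *phase* $e(\gamma)\in\{1,\dots,q\}$ and a list of nonzero vectors $v_{\gamma,1},\dots,v_{\gamma,h}\in\mathbb Z_{\ge0}^R$ with equal component sums. The vectors need not be distinct.

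A *selection* $\pi$ consists of a permutation $\pi_\gamma$ of $1,\dots,h$ for every group. It places the vector $v_{\gamma,\pi_\gamma(j)}$ in period $[j,e(\gamma)]$. Let $f^\pi(r,t)$ be the sum of $f(r,t)$ and the $r$-components of all vectors placed in period $t$. The selection is *feasible* if there are real numbers $x(r,c,t)\ge0$ with

$$\sum_c x(r,c,t)=f^\pi(r,t),\qquad \sum_r x(r,c,t)\le b(c,t),\qquad \sum_t x(r,c,t)\le a(r,c). \tag{1}$$

The total supply of a period and the total supply of a source do not depend on $\pi$. We require of every instance that

$$\sum_r f^\pi(r,t)\le\sum_c b(c,t)\ \text{ for all } t,\qquad \sum_t f^\pi(r,t)\le\sum_c a(r,c)\ \text{ for all } r. \tag{2}$$

The instance is *balanced* if equality holds throughout (2). In that case summation shows that every solution of (1) satisfies all of (1) with equality.

**Lemma 1** *Every instance can be made balanced by adding one source and one period, without changing the set of feasible selections.*

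**Proof:** In this proof all sums run over the original sources, sinks and periods. We add a source $r^*$ and a period $T+1$ with

$$a(r^*,c)=\sum_t b(c,t),\qquad f(r^*,t)=\sum_c b(c,t)-\sum_r f^\pi(r,t)\quad(t\le T),$$

$$b(c,T+1)=\sum_r a(r,c),\qquad f(r,T+1)=\sum_c a(r,c)-\sum_t f^\pi(r,t)\quad(r\in R),$$

and $f(r^*,T+1)=\sum_{r,t}f^\pi(r,t)$. These numbers are independent of $\pi$ and nonnegative by (2). The new instance is balanced.

A solution of (1) for the new instance restricts to a solution for the old one. Conversely, we extend an old solution by $x(r^*,c,t)=b(c,t)-\sum_r x(r,c,t)$ for $t\le T$, and then by $x(r,c,T+1)=a(r,c)-\sum_t x(r,c,t)$ for $r\in R\cup\{r^*\}$. These values are nonnegative and satisfy (1). ■

### 2.2 The Open Shop of a Selection Problem

Let a balanced instance be given and put $\Theta=\sum_{r,c}a(r,c)$. This positive integer is also the total supply and the total capacity of the sinks. We define

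$$\theta_e=(hq+e)\,\Theta,\qquad \tau_0=0,\qquad \tau_{[j,e]}=j\theta_e,\qquad \tau_t=\tau_{t-1}+\Theta\ \text{ for } t>qh.$$

For $j\le h$ we have $j(q-1)<hq+1$ and therefore $j\theta_q<(j+1)\theta_1$. Hence the $\tau_t$ are strictly increasing multiples of $\Theta$. Period $t$ is represented by the interval $[\tau_{t-1},\tau_t]$, whose length $\ell_t$ is at least $\Theta$.

We introduce a machine $M(r)$ for each source, a machine $M(c)$ for each sink, two machines $M(t),M'(t)$ for each period, and a machine $M(\gamma)$ for each group. The *auxiliary jobs* are listed below. The word "rest" means the amount which brings the job to the stated length; it is nonnegative by the choice of $\Theta$. Processing times which are not mentioned are zero.

| Job | Operations | Length |
|---|---|---|
| source job $J(r)$ | $a(r,c)$ on each $M(c)$, rest on $M(r)$ | $\tau_T$ |
| sink job $J(c)$ | $b(c,t)$ on each $M(t)$, rest on $M(c)$ | $\tau_T$ |
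| gate job $J(t)$, $t\ge2$ | $\tau_{t-1}$ on $M(t)$ | $\tau_{t-1}$ |
| supply job $J'(t)$ | $f(r,t)$ on each $M(r)$, rest on $M'(t)$ | $\tau_t$ |

Each group $\gamma$ also has $h+1$ *group jobs* $J(\gamma,0),\dots,J(\gamma,h)$. All of them need $\theta_{e(\gamma)}$ time units on $M(\gamma)$. For $l\ge1$, job $J(\gamma,l)$ needs in addition $v_{\gamma,l}(r)$ time units on each $M(r)$. Thus

$$n=|\Gamma|(h+1)+|R|+|Q|+2T-1,\qquad m=|\Gamma|+|R|+|Q|+2T. \tag{3}$$

It is essential that the number of auxiliary jobs is linear in $|R|+|Q|+T$, although (1) has quadratically many constraints.

We call a schedule *ideal* if the completion time of each auxiliary job equals its length, and the jobs of each group $\gamma$ finish, in some order, at the times $\theta_{e(\gamma)},2\theta_{e(\gamma)},\dots,(h+1)\theta_{e(\gamma)}$.

Consider a group $\gamma$ of phase $e$ in an ideal schedule. By induction on $j=0,\dots,h$, the job finishing at $(j+1)\theta_e$ occupies $M(\gamma)$ throughout $[j\theta_e,(j+1)\theta_e]$. All its other operations are therefore finished by time $j\theta_e$. For $j=0$ this job must be $J(\gamma,0)$. For $j\ge1$ we denote it by $J(\gamma,\pi_\gamma(j))$. In this way the schedule *induces* a selection $\pi$, and the job of a vector placed in period $t$ finishes its work on the machines $M(r)$ by time $\tau_t$.

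**Theorem 1** *A selection for a balanced instance is feasible if and only if it is induced by an ideal schedule.*

**Proof:** 1. Let $\pi$ be induced by an ideal schedule. Denote by $X(r,c,t)$ the time which $J(r)$ spends on $M(c)$ within $[0,\tau_t]$. Source jobs and sink jobs are processed at every moment of $[0,\tau_T]$.

Within $[0,\tau_t]$, machine $M(r)$ works for at least $\sum_{t'\le t}f^\pi(r,t')$ time units on supply jobs and group jobs. During this time $J(r)$ must be on one of the machines $M(c)$. Hence

$$\sum_c X(r,c,t)\ \ge\ \sum_{t'\le t}f^\pi(r,t'). \tag{4}$$

Whenever a source job is on $M(c)$, job $J(c)$ must be on one of the machines $M(t')$. Before time $\tau_t$ all machines $M(t')$ with $t'>t$ are occupied by their gate jobs. Hence

$$\sum_r X(r,c,t)\ \le\ \sum_{t'\le t}b(c,t'). \tag{5}$$

Sum (4) over $r$ and (5) over $c$. The left-hand sides coincide, and so do the right-hand sides, since the instance is balanced. Therefore all inequalities (4) and (5) are equalities. As $X(r,c,T)=a(r,c)$, the numbers $x(r,c,t)=X(r,c,t)-X(r,c,t-1)\ge0$ solve (1).

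2. Let $x$ solve (1) for a selection $\pi$. We assign the following work to the interval $[\tau_{t-1},\tau_t]$:

- each $J(r)$ receives $x(r,c,t)$ on each $M(c)$ and $\ell_t-f^\pi(r,t)$ on $M(r)$;
- each $J(c)$ receives $b(c,t)$ on $M(t)$ and $\ell_t-b(c,t)$ on $M(c)$;
- job $J'(t)$ and the jobs of the vectors placed in period $t$ perform all their operations on the machines $M(r)$.

The load of each $J(r)$, $J(c)$, $M(r)$ and $M(c)$ is exactly $\ell_t$. Every other load is at most $\Theta\le\ell_t$. By the theorem of Gonzalez / Sahni this work fits into the interval. Over all periods, the source jobs and sink jobs receive exactly their processing times.

The remaining operations cause no conflicts. Gate job $J(t)$ runs in $[0,\tau_{t-1}]$. Supply job $J'(t)$ is on $M'(t)$ at all moments of $[0,\tau_t]$ at which it is not otherwise occupied. For a group $\gamma$ of phase $e$, machine $M(\gamma)$ processes $J(\gamma,0)$ in $[0,\theta_e]$ and $J(\gamma,\pi_\gamma(j))$ in $[j\theta_e,(j+1)\theta_e]$, that is, directly after period $[j,e]$. This schedule is ideal and induces $\pi$. ■

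A function $F$ is *symmetric* if it is invariant under permutations of its arguments, and *strictly increasing* if it is so in each argument. Let $D^*$ be the vector of the completion times prescribed in the definition of an ideal schedule, taken in any fixed order.

**Corollary 1** *Let $F$ be symmetric and strictly increasing. A schedule with $F(C_1,\dots,C_n)\le F(D^*)$ exists if and only if there is a feasible selection.*

**Proof:** In any schedule, the completion time of an auxiliary job is at least its length. The $j$-th smallest completion time in a group $\gamma$ is at least $j\theta_{e(\gamma)}$, because of machine $M(\gamma)$. Thus $F(C_1,\dots,C_n)\ge F(D^*)$, with equality exactly for ideal schedules. Now apply Theorem 1. ■

### 2.3 An Example

Take sources $r_1,r_2$, sinks $c_1,c_2$ and $T=h=2$, $q=1$. Let $a(r_l,c_l)=b(c_l,l)=1$ for $l=1,2$, and let all other capacities and all fixed supplies be zero. There is one group $\gamma$, whose vector $v_{\gamma,l}$ supplies one unit at $r_l$. Then $\tau_1=6$ and $\tau_2=12$, and only the identity permutation is feasible.

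Suppose that $J(\gamma,2)$ finishes before $J(\gamma,1)$ in an ideal schedule. Then it uses $M(r_2)$ before time 6. This moves $J(r_2)$ to $M(c_2)$, which in turn moves $J(c_2)$ to $M(2)$. But a gate job occupies $M(2)$ until time 6. So this order is impossible, as Theorem 1 asserts.

## 3 The Lower Bound for an Unrestricted Number of Machines

Let $\kappa$-SAT be the satisfiability problem for formulas in conjunctive normal form with at most $\kappa$ literals per clause, and let $N$ be the number of variables. The two hypotheses go back to Impagliazzo / Paturi [11] and Impagliazzo et al. [12].

- **ETH:** there is $\delta>0$ such that 3-SAT cannot be decided in time $O(2^{\delta N})$.
- **SETH:** for every $\varepsilon>0$ there is $\kappa$ such that $\kappa$-SAT cannot be decided in time $O(2^{(1-\varepsilon)N})$.

A *$(\kappa,\mu)$-formula* has nonempty clauses of at most $\kappa$ literals, and each of its variables occurs in at most $\mu$ clauses. We need the Sparsification Lemma of [12] in the following form (see also Calabro et al. [2]).

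> For all $\kappa\ge3$ and $\delta>0$ there is $\mu$ such that, given an instance of $\kappa$-SAT, one can compute in time $2^{\delta N}N^{O(1)}$ a list of at most $2^{\delta N}$ $(\kappa,\mu)$-formulas in the same variables. The instance is satisfiable if and only if some formula in the list is.

### 3.1 Formulas as Selection Problems

Let $\Phi$ be a $(\kappa,\mu)$-formula with $N$ variables, and let $q,h,w$ be positive integers with $q^2hw\ge N$. By repeating literals we write each clause as a sequence of exactly $\kappa$ literals.

A *track* is a pair $u=(g,d)$ with $1\le g\le q$ and $1\le d\le w$. After adding unused variables, we name the variables

$$\xi(u,e,j),\qquad u\text{ a track},\quad 1\le e\le q,\quad 1\le j\le h.$$

Thus $qh$ variables lie on each track. For fixed $g,e,j$, the values of $\xi((g,d),e,j)$, $d=1,\dots,w$, form a word in $\{0,1\}^w$. A truth assignment therefore gives a sequence of $h$ words for each pair $(g,e)$. Let $Z_{g,e}$ be the multiset of these words. We call the family $Z=(Z_{g,e})$ the *profile* of the assignment.

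For each profile $Z$ we construct an instance $I(\Phi,Z)$ of the selection problem. Below, $\nu\in\{1,\dots,\kappa\}$ is a position in a clause and $\beta\in\{0,1\}$.

*Sources and sinks.* The sources are all tuples $(\nu,u,e,\beta)$. There is a *literal sink* for each triple $(\nu,u,j)$ and an *overflow sink* for each sequence of tracks $(u_1,\dots,u_\kappa)$.

*Routes.* Source $(\nu,u,e,\beta)$ has a route of capacity $\mu$ to each of the literal sinks $(\nu,u,1),\dots,(\nu,u,h)$. It has a route of capacity $\mu N$ to each overflow sink with $u_\nu=u$. All other routes have capacity zero.

*Groups.* For each pair $(g,e)$ there is a group of phase $e$, with one vector for each word $z$ of $Z_{g,e}$, counted with multiplicity. This vector has the entry $\mu$ at the sources $(\nu,(g,d),e,z_d)$ for all $\nu$ and $d$, and zero elsewhere.

A selection defines a truth assignment: $\xi((g,d),e,j)$ is the $d$-th digit of the word which group $(g,e)$ places in period $[j,e]$. The assignments obtained in this way are exactly those with profile $Z$.

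*Input periods.* The periods $[j,e]$ have no fixed supplies. In period $[j,e]$ the literal sinks $(\nu,u,j)$ have capacity $\mu$ for all $\nu,u$. All other sinks have capacity zero.

*Clause periods.* Two clauses are *in conflict* if, for some $\nu$, the variables of their $\nu$-th literals lie on the same track. A clause is in conflict with fewer than $\kappa\mu qh$ others. Hence we can distribute the clauses greedily over $\kappa\mu qh$ further periods so that no period contains a conflict.

Consider a clause whose $\nu$-th literal is false exactly when $\xi(u_\nu,e_\nu,j_\nu)=\beta_\nu$. In its period we give

- fixed supply 1 to each of the $\kappa$ sources $(\nu,u_\nu,e_\nu,\beta_\nu)$;
- capacity 1 to each of the $\kappa$ literal sinks $(\nu,u_\nu,j_\nu)$;
- capacity $\kappa-1$ to the overflow sink $(u_1,\dots,u_\kappa)$.

All other supplies and sink capacities in the clause periods are zero. We call the route from $(\nu,u_\nu,e_\nu,\beta_\nu)$ to $(\nu,u_\nu,j_\nu)$ the *route of the $\nu$-th literal*.

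The instance satisfies (2). In an input period the total supply equals the total sink capacity, and a clause contributes supply $\kappa$ and capacity $2\kappa-1$. There are at most $\mu N$ clauses, so the total supply of a source is at most $\mu h+\mu N$. Its routes have at least this capacity.

**Theorem 2** *A selection for $I(\Phi,Z)$ is feasible if and only if its truth assignment satisfies $\Phi$.*

**Proof:** In period $[j,e]$ the sources with positive supply are $(\nu,u,e,\xi(u,e,j))$ for all $\nu,u$. Each has supply $\mu$ and can ship only to the sink $(\nu,u,j)$. Thus the shipments of the input periods are forced. They exhaust the route from $(\nu,u,e,\beta)$ to $(\nu,u,j)$ if $\xi(u,e,j)=\beta$, and otherwise they do not use it. In particular, the route of a false literal is exhausted and the route of a true literal is unused.

Now consider a clause and its period. Since the period contains no conflict, the source of the $\nu$-th literal can ship only to two sinks: its own literal sink and the overflow sink of this clause. The $\kappa$ sources have total supply $\kappa$, and the overflow sink takes at most $\kappa-1$. So the route of some literal carries a positive amount, and this literal is true. Hence the assignment of a feasible selection satisfies $\Phi$.

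Conversely, let the assignment satisfy $\Phi$. In the input periods we make the forced shipments. For each clause we send one unit along the route of one true literal and the other $\kappa-1$ units to the overflow sink. The route of a literal is used by at most $\mu$ clauses, and a route to an overflow sink by at most $\mu N$ clauses. Thus (1) holds. ■

### 3.2 The Choice of the Parameters

Let $\kappa$ and $\mu$ be fixed and let $N$ be large. We put

$$\lambda=\lceil\log N\rceil,\qquad q=\lambda^2,\qquad w=\left\lfloor\log\frac{N}{\lambda^5}\right\rfloor,\qquad h=\left\lceil\frac{N}{q^2w}\right\rceil .$$

Then $w\le\lambda$, $w=(1-o(1))\log N$ and $2^w\le N/\lambda^5\le h$.

**Lemma 2** *With these parameters there are $2^{o(N)}$ profiles. For each profile $Z$, the open shop obtained from $I(\Phi,Z)$ by Lemma 1 and Subsection 2.2 can be constructed in polynomial time and has*

$$n=(1+o(1))\frac{N}{\log N}$$

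*jobs. For large $N$ it satisfies $m<n$ and $p_{ik}\le n^4$.*

**Proof:** We have $q^2h=(1+o(1))N/\log N$. The number of multisets of $h$ words is $\binom{h+2^w-1}{h}\le4^h$. So there are at most $4^{q^2h}=2^{o(N)}$ profiles.

After balancing,

$$|\Gamma|=q^2,\quad |R|=2\kappa q^2w+1,\quad |Q|=\kappa qwh+(qw)^\kappa,\quad T=(1+\kappa\mu)qh+1.$$

Since $w/q\le1/\lambda$ and $(qw)^\kappa=\lambda^{O(1)}$, each of these numbers is $O(q^2h/\lambda)$. By (3), $n=(1+o(1))q^2h$ and $m=O(n/\log n)$.

The routes to literal sinks and the routes from $r^*$ have total capacity $O(N)$. There are only $\lambda^{O(1)}$ other routes of positive capacity, each of capacity $\mu N$. Hence $\Theta\le N\lambda^{O(1)}$. Every processing time is at most

$$\tau_T\le\bigl(h(h+1)q+T\bigr)\Theta\le N^3\lambda^{O(1)},$$

which is below $n^4$ for large $N$. All steps of the construction take polynomial time. ■

We state the lower bound for the *decision version* of $O\mid pmtn\mid F$: given the processing times and an integer vector $D$, decide whether some schedule has $F(C_1,\dots,C_n)\le F(D)$. Here $F$ stands for one function for each $n$. For $F=\sum C_i$ this is the usual comparison of the optimum with a threshold.

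**Algorithm 1:** Deciding $\kappa$-SAT by means of open shops

S1: compute the list of $(\kappa,\mu)$-formulas given by the Sparsification Lemma;

S2: **for** each formula $\Phi$ in the list and each profile $Z$ **do**

S3: &emsp; balance $I(\Phi,Z)$ and construct its open shop and the vector $D^*$;

S4: &emsp; **if** some schedule has value at most $F(D^*)$ **then return** "satisfiable";

S5: **return** "unsatisfiable".

**Theorem 3** *Let $F$ be symmetric and strictly increasing, for example $F=\sum C_i$ or $F=\sum C_i^2$. Consider the decision version of $O\mid pmtn\mid F$, restricted to instances with $m<n$, $p_{ik}\le n^4$ and $0\le D_i\le 2n^4$.*

*a) Under SETH it cannot be solved in time $O((n!)^{1-\varepsilon})$ for any $\varepsilon>0$.*

*b) Under ETH it cannot be solved in time $2^{o(n\log n)}$.*

**Proof:** Every truth assignment has a profile. So Algorithm 1 is correct by Theorem 2, Lemma 1 and Corollary 1. For large $N$ all instances in Step S4 satisfy the restrictions, by Lemma 2 and because $D_i^*\le2\tau_T$. The step is executed at most $2^{(\delta+o(1))N}$ times, and

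$$\log n!\le n\log n=(1+o(1))N.$$

a) Suppose that Step S4 takes time $O((n!)^{1-\varepsilon})$ with $0<\varepsilon<1$. Choose $\delta=\varepsilon/2$. For every fixed $\kappa$, Algorithm 1 then runs in time $2^{(1-\varepsilon/2+o(1))N}=O(2^{(1-\varepsilon/3)N})$. This contradicts SETH.

b) Suppose that Step S4 takes time $2^{o(n\log n)}=2^{o(N)}$. Then 3-SAT is decided in time $2^{(\delta+o(1))N}$ for every $\delta>0$. This contradicts ETH. ■

The instances have size polynomial in $n$, so additional factors polynomial in the input length do not affect the theorem. Together with the linear programs of Section 2, it shows that under SETH the complexity of $O\mid pmtn\mid\sum C_i$ on these instances is $(n!)^{1+o(1)}$, in the sense that the exponent 1 is attained and cannot be lowered.

## 4 The Solution Region for a Fixed Number of Machines

For fixed $m$ the classes of schedules need not be examined separately. The influence of the jobs already scheduled on the remaining ones can be recorded by $2^m$ numbers, one for each set of busy machines. For two machines such a record was used by Lawler et al. [16]. We bound the denominators of these numbers and then apply dynamic programming.

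Fix the order $J_1,\dots,J_n$ and let $K$ run over the subsets of $\{1,\dots,m\}$. For $1\le i\le n$ we introduce nonnegative variables $\delta_i$, $y_i(K)$, $z_i(K)$ and $u_i(K,k)$, $k\notin K$. We put $y_0(K)=0$ and require

$$\begin{aligned}
\sum_{K\not\ni k}u_i(K,k)&=p_{ik},\\
z_i(K)+\sum_{k\notin K}u_i(K,k)&=\begin{cases}y_{i-1}(K)+\delta_i&\text{if }K=\emptyset,\\ y_{i-1}(K)&\text{otherwise,}\end{cases}\\
y_i(K)&=z_i(K)+\sum_{k\in K}u_i(K\setminus\{k\},k).
\end{aligned}\tag{6}$$

For a solution of (6) let $D_i=\sum_Ky_i(K)=\delta_1+\dots+\delta_i$.

**Lemma 3** *Every schedule with $C_1\le\dots\le C_n$ gives a solution of (6) with $D_i=C_i$ for all $i$. Every solution of (6) gives a schedule with $C_i\le D_i$ for all $i$.*

**Proof:** Say that a moment has *$i$-type* $K$ if exactly the machines $M_k$, $k\in K$, are then processing jobs from $J_1,\dots,J_i$.

Given a schedule, put $\delta_i=C_i-C_{i-1}$, where $C_0=0$. Let $y_i(K)$ be the amount of time of $i$-type $K$ in $[0,C_i]$. Divide the time of $(i-1)$-type $K$ in $[0,C_i]$ into the amounts $u_i(K,k)$ during which $J_i$ is on $M_k$ and the amount $z_i(K)$ during which it is not processed. All moments after $C_{i-1}$ have $(i-1)$-type $\emptyset$, so (6) holds.

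Conversely, let a solution be given. Suppose that $J_1,\dots,J_{i-1}$ are scheduled within $[0,D_{i-1}]$, with $y_{i-1}(K)$ time units of $(i-1)$-type $K$ for every $K$. By the second equation of (6), the time of $(i-1)$-type $K$ in $[0,D_i]$ can be cut into parts of sizes $z_i(K)$ and $u_i(K,k)$. We process $J_i$ on the free machine $M_k$ during the part of size $u_i(K,k)$. By the first equation $J_i$ is finished by time $D_i$, and by the third the assumption now holds for $i$. ■

**Theorem 4** *For every fixed $m$, the problem $Om\mid pmtn\mid\sum\omega_iC_i$ can be solved with $2^{O(n)}W^{O(1)}$ arithmetic operations, where $W=\sum_{i,k}p_{ik}\ge1$. The constants in the exponents depend on $m$.*

**Proof:** Number the jobs in the order of their completion in an optimal schedule. By Lemma 3 the optimal value is the minimum of $\sum\omega_iD_i$ subject to (6). This minimum is attained at a basic solution.

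System (6) has $\rho=n(m+2^{m+1})$ equations. Each variable occurs in at most three of them, with coefficients $\pm1$. By Hadamard's inequality all minors have absolute value at most $3^{\rho/2}\le2^\rho$. The constant terms are nonnegative integers with sum $W$. By Cramer's rule there is therefore an integer $\Delta$, $1\le\Delta\le2^\rho$, such that all components of the basic solution lie in

$$G_\Delta=\{\,l/\Delta : l=0,1,\dots,2^\rho W\,\}.$$

For each $\Delta=1,\dots,2^\rho$ we build an acyclic network, which does not depend on the unknown optimal order. Its nodes are the pairs $(\mathcal N',y)$, where $\mathcal N'\subseteq\mathcal N$ and $y$ is a vector with $2^m$ components from $G_\Delta$. For $J_i\notin\mathcal N'$ there is an arc from $(\mathcal N',y)$ to $(\mathcal N'\cup\{J_i\},y')$ if the equations (6) for job $J_i$, with $y,y'$ in place of $y_{i-1},y_i$, have a solution with values in $G_\Delta$. The length of this arc is $\omega_i\sum_Ky'(K)$.

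By Lemma 3, every path from $(\emptyset,0)$ to a node $(\mathcal N,y)$ yields a schedule whose value is at most the length of the path. For a suitable $\Delta$, the basic solution above gives such a path whose length is the optimal value. Hence a shortest path over all the networks yields an optimal schedule.

The equations for one job involve a number of variables depending only on $m$. So all arcs can be found by enumeration, and the networks have total size $2^{O(n)}W^{O(1)}$. ■

## 5 The Problem with Two Machines

We use the following *partition problem*. Given positive integers $z,H$ and integers $a_1,\dots,a_\nu\in[0,H]$ with sum $zH$, decide whether these numbers can be split into $z$ classes, each of sum $H$. It contains 3-PARTITION and is therefore strongly NP-hard (Garey / Johnson [8]). By adding a number 0 if necessary, we may assume that $\nu+z$ is even.

We construct a two-machine open shop with the odd number $n=\nu+z+1$ of jobs:

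| Jobs | Time on $M_1$ | Time on $M_2$ |
|---|---|---|
| one starting job | $H$ | $0$ |
| one item job for each $a_l$ | $H-a_l$ | $H+a_l$ |
| $z$ separating jobs | $2H$ | $0$ |

All jobs except the starting job have length $2H$, and the load of $M_1$ is $nH$. The proof below turns the scheduling problem into the task of keeping partial sums between $0$ and $H$, which is the stock size problem (see Kellerer et al. [14]).

**Theorem 5** *The problem $O2\mid pmtn\mid\sum C_i$ is strongly NP-hard.*

**Proof:** We show that a schedule with $\sum C_i\le Hn(n+1)/2$ exists if and only if the partition problem has a solution. For a numbering of the jobs put

$$\sigma_i=iH-(p_{11}+p_{21}+\dots+p_{i1}).$$

If $J_1$ is the starting job, then $\sigma_1=0$. An item job increases $\sigma$ by its number $a_l$, and a separating job decreases $\sigma$ by $H$.

1. Let a partition be given. We put the starting job first, followed by the classes one after another, with a separating job after each class. Then $0\le\sigma_i\le H$ for all $i$.

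Split the interval $[(i-1)H,iH]$ into parts of lengths $H-\sigma_i$ and $\sigma_i$. In the first part $J_i$ is on $M_1$ and $J_{i+1}$ is on $M_2$. In the second part they exchange machines. For $i=n$ only $J_n$ is processed.

Job $J_1$ receives $H$ time units on $M_1$. For $i\ge2$, job $J_i$ receives $2H$ time units in total, of which $\sigma_{i-1}+H-\sigma_i=p_{i1}$ are on $M_1$. So the schedule is feasible and $C_i=iH$.

2. Let a schedule with $\sum C_i\le Hn(n+1)/2$ be given, and number the jobs so that $C_1\le\dots\le C_n$. The first $i$ jobs have total length at least $(2i-1)H$. They receive at most $2C_{i-1}$ units of processing before time $C_{i-1}$ and at most $C_i-C_{i-1}$ units afterwards. With $\eta_i=C_i-iH$ we obtain

$$\eta_1\ge0,\qquad \eta_{i-1}+\eta_i\ge0\quad(2\le i\le n). \tag{7}$$

Since $n$ is odd, our assumption reads

$$\eta_1+(\eta_2+\eta_3)+\dots+(\eta_{n-1}+\eta_n)\le0.$$

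Hence $\eta_1=0$ and $\eta_{i-1}+\eta_i=0$ for all odd $i\ge3$. For these $i$, (7) gives $\eta_i=-\eta_{i-1}\le\eta_{i-2}$. The load of $M_1$ gives $\eta_n\ge0$. Thus

$$0=\eta_1\ge\eta_3\ge\dots\ge\eta_n\ge0,$$

and therefore $C_i=iH$ for all $i$. In particular, $J_1$ is the starting job.

The first $i$ jobs now need $iH-\sigma_i$ time units on $M_1$ and $(i-1)H+\sigma_i$ time units on $M_2$. Both amounts are at most $C_i=iH$, so $0\le\sigma_i\le H$. Consequently $\sigma$ equals $H$ directly before each separating job and $0$ directly after it. The items before the first separating job therefore have sum $H$, and so do the items between any two consecutive separating jobs. Any remaining items are zero and can be added to the last class. This is the required partition.

All numbers in the construction are polynomial in $n$ and $H$, which proves the theorem. ■

**Corollary 2** *Let $m\ge2$ be fixed. For processing times of $O(n)$ bits, the problem $Om\mid pmtn\mid\sum C_i$ can be solved in time $2^{O(n)}$, and under ETH it cannot be solved in time $2^{o(n)}$.*

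**Proof:** The upper bound follows from Theorem 4. The standard reduction turns a $(3,\mu)$-formula into an instance of the partition problem with $z=2$ and $\Theta(N)$ numbers of $O(N)$ bits (see [13]). Now apply the Sparsification Lemma and the construction of Theorem 5, with zero processing times on any further machines. ■

## 6 Concluding Remarks

In [1] the solution regions of the parallel-machine problem and of the open-shop problem are both described as unions of $n!$ polytopes. For total weighted completion time the two regions nevertheless behave differently.

- With parallel machines the optimum can be found in single-exponential time, however many machines there are.
- In an open shop this remains true if the number of machines is fixed and the processing times have $O(n)$ bits.
- In a general open shop, under SETH, no method is faster than the enumeration of all classes by a factor $(n!)^{\varepsilon}$.

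The lower bound does not depend on preemptions at fractional times. The shipments constructed in Theorem 2 and Lemma 1 are integral. By König's edge-colouring theorem, the ideal schedule of Theorem 1 can then be chosen with preemptions at integer times only. So Theorem 3 also holds in that model.

Two questions remain open. Our hard instances have about $n/\log n$ machines, and we do not know how slowly $m$ may grow while factorial time stays necessary. We also do not know whether the factor $W^{O(1)}$ in Theorem 4 can be replaced by a polynomial in $\log W$.
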